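\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}
\usepackage{thmtools,thm-restate}
\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Lemma]{lemma}
\declaretheorem[name=Remark]{remark}
\declaretheorem[name=Assumption]{assumption}
\declaretheorem[name=Definition]{definition}
\declaretheorem[name=Information Setting]{protocol}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\rr}{\mathbf r}
\newcommand{\reg}{\operatorname{Reg}_i^{H+1:T}}

\title{A Short Proof of Individual Regret Bounds in\\ Stabilized Linear Dynamical Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ agents who steer one linear system under adversarial disturbances, each paying its own convex costs. Barakat, Lazarsfeld, Piliouras and Varvitsiotis proved that an agent who observes the aggregate input of the others and tunes a disturbance-action policy by projected gradient descent has regret $\widetilde O(N\sqrt T)$, or $\widetilde O(\sqrt T)$ for Lipschitz costs. We give a short, self-contained proof for the same algorithm, tuning and assumptions. The idea is to shift the comparator by the learner's current step. One trajectory estimate and one projection inequality then suffice. The proof uses no losses with memory, and it never bounds the gradient of a surrogate loss or shows that the iterates move slowly. It also gives the sharper rates $O(N\sqrt T\log T)$ and $O(\sqrt T\log T)$, which are tight for this algorithm. The state-only guarantee of Barakat et al.\ follows as a corollary.
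\end{abstract}

\section{Introduction}

In a linear dynamical game, several agents feed controls into a common state,
\begin{equation}
x_{t+1}=Ax_t+\sum\nolimits_{j=1}^N B_ju_t^j+w_t,
\tag{LDS}\label{eq:lds}
\end{equation}
and each is charged according to that state and its own control. Barakat et al.~\cite{blpv} introduced a version in which an adversary picks the disturbances $w_t$ and the convex costs, while the agents learn corrections to given stabilizing controllers. Their main regret theorem \cite[Theorem~2]{blpv} says that gradient descent with aggregate-input feedback has individual regret $\widetilde O(N\sqrt T)$.

Their proof follows the usual pattern in online control. One differentiates a surrogate loss through the dynamics and bounds its gradient. That bound is used once to control the regret on the surrogates, and again to show that the policy changes slowly, so that the surrogates approximate the true costs. The effect of a parameter change on the cost is thus estimated twice, first for the gradient and then for the approximation. This raises a question:
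\begin{quote}\centering
\textit{Is the approximation estimate alone enough to prove the regret bound?}
\end{quote}

\noindent\textbf{Contributions.} We show that it is.
\begin{itemize}[leftmargin=*]
\item \textbf{A short proof under aggregate-input feedback.}
Theorem~\ref{thm:main} contains Theorems~2 and~3 of \cite{blpv}. Its complete proof is in Appendices~\ref{app:prep} and~\ref{app:main}. From the original argument we keep the bound on the joint state and the unrolling of the dynamics. We remove the loss with $H+2$ arguments, its coordinate-wise Lipschitz lemma, the gradient lemma, the analysis of the surrogate in early rounds, and the theorem on gradient descent with memory.
\item \textbf{Tight rates for the algorithm.}
The factor of order $\log^3(NT)$ in the original bounds becomes $\log T$. For Lipschitz costs, the bound no longer depends on $N$. An example shows that the new rates are attained (Theorem~\ref{thm:lb}).
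\item \textbf{State-only feedback.}
Theorem~1 of \cite{blpv}, obtained there by citing \cite{abhks}, follows from the case $N=1$ of our theorem (Theorem~\ref{thm:state}).
\end{itemize}
The minimax lower bound and the equilibrium-tracking theorem of \cite{blpv} are independent of these upper bounds, and we do not revisit them.

\medskip\noindent\textbf{Related Work.} We describe the closest arguments and what we take from them.

\smallskip\noindent\textbf{Online non-stochastic control.}
The single-agent algorithm is due to Agarwal et al.~\cite{abhks}. They analyze it through online learning with memory \cite{ahm}, and \cite{blpv} does the same. A more direct route compares the learner with the trajectory of its current policy held fixed \cite{hs,kdk,lin,mi}. We also make such a comparison. Those analyses still use gradient or Lipschitz bounds for the surrogate to control both its regret and each step of the learner, and this is the part that our proof removes. Charging the total approximation error to the total movement of the policy is also known \cite{zhao,mi}. Xu~\cite{xu} develops it into a general reduction to learning with switching costs.

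\smallskip\noindent\textbf{Online learning and games.}
The telescoping sum for projected gradient descent goes back to Zinkevich~\cite{zinkevich}. Lemma~\ref{lem:shift} is the classical three-point inequality \cite{ct} combined with convexity at a shifted point. Using its negative quadratic term to pay for movement is familiar from optimistic learning in games \cite{rs,sals}. What we add is the choice of the shifted point, which turns the gradient term into an approximation error of a kind that must be bounded anyway. We have not seen this used in online control.

\section{Problem Formulation: One Learner in a Shared System}

The model is that of \cite{blpv}. In \eqref{eq:lds} we have $x_t\in\R^n$, $u_t^j\in\R^{k_j}$ and $\|x_0\|\le X_0$. We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm.

\subsection{Costs and feedback models}

Fix an agent $i$. In round $t$ it sees $x_t$, plays $u_t^i$, and then learns the function $c_t$ and pays $c_t(x_t,u_t^i)$. Knowing $(A,B_i)$, it can recover the external input
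\[
d_t=w_t+\sum\nolimits_{j\ne i}B_ju_t^j=x_{t+1}-Ax_t-B_iu_t^i .
\]
Its policy is driven by a signal $r_t$ that depends on the feedback.

\begin{protocol}[\textbf{State-only}]\label{set:state}
The agent receives nothing further, and $r_t=d_t$.
\end{protocol}
\begin{protocol}[\textbf{Aggregate-input}]\label{set:agg}
The agent knows $N$ and is told $\sum_{j\ne i}B_ju_t^j$ after round $t$, and $r_t=w_t$.
\end{protocol}

Put $d_t=r_t=0$ for $t<0$. For a memory length $H\ge1$, let $\rr_t\in\R^{nH}$ be the stack of $r_{t-1},\dots,r_{t-H}$.

\subsection{Regret framework}

\noindent\textbf{Individual policy regret.}
A comparator $\pi$ is replayed with the realized costs, disturbances and opponents' controls frozen. Thus $x_0^\pi=x_0$ and $x_{t+1}^\pi=Ax_t^\pi+B_iu_t^\pi+d_t$. The regret against a class $\Pi$ is
\[
\reg(\Pi)=\sum_{t=H+1}^Tc_t(x_t,u_t^i)-\inf_{\pi\in\Pi}\sum_{t=H+1}^Tc_t(x_t^\pi,u_t^\pi).
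\]

\begin{definition}[Strong stability \cite{cohen}]
Let $\kappa\ge1$ and $0<\gamma<1$. A matrix $K$ is $(\kappa,\gamma)$-strongly stable for $(A,B)$ if $\|K\|\le\kappa$ and $A-BK=SLS^{-1}$ with $\|L\|\le1-\gamma$ and $\|S\|\|S^{-1}\|\le\kappa$. In that case $\|(A-BK)^a\|\le\kappa(1-\gamma)^a$ for all $a\ge0$.
\end{definition}

\noindent\textbf{Linear comparators.}
The class $\Pi_i^{\rm lin}$ consists of the policies $u=-Kx$ with $K$ $(\kappa_i,\gamma_i)$-strongly stable for $(A,B_i)$.

\smallskip\noindent\textbf{Disturbance-action (DAC) comparators.}
Agent $j$ has a baseline gain $K_j$. Its DAC policy with parameter $Q=[Q^{[0]}\cdots Q^{[H-1]}]$, where $Q^{[p]}\in\R^{k_j\times n}$, plays $-K_jx+Q\rr_t$ in state $x$ at time $t$. The feasible parameters are
\[
\M_j=\{Q:\ \|Q^{[p]}\|\le2\kappa^2(1-\gamma)^p\ \text{ for }0\le p<H\}.
\]
Here $(\kappa,\gamma)$ is $(\kappa_i,\gamma_i)$ in Setting~\ref{set:state}, and is the pair $(\bar\kappa,\bar\gamma)$ of Assumption~\ref{as:global} in Setting~\ref{set:agg}. The class $\Pi_i^{\rm DAC}$ consists of the DAC policies with a constant parameter in $\M_i$.

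\section{Individual Regret Guarantees}

\noindent\textbf{Surrogate loss.}
Let $A_i=A-B_iK_i$ and $h=H+1$. For any parameter $P$, feasible or not, define
\begin{equation}\label{eq:surrogate}
y_t(P)=\sum_{a=1}^hA_i^{a-1}(d_{t-a}+B_iP\rr_{t-a}),\qquad
v_t(P)=-K_iy_t(P)+P\rr_t,
\end{equation}
and $f_t(P)=c_t(y_t(P),v_t(P))$. Algorithm~\ref{alg} is Algorithm~1 of \cite{blpv}. Its gradients and projections refer to the Frobenius inner product.

\begin{algorithm}[ht]
\caption{Projected gradient descent on the DAC parameter of agent $i$}\label{alg}
\begin{algorithmic}[1]
\STATE Given $H$, $\eta>0$ and $M_0=M_1\in\M_i$, play $u_0^i=-K_ix_0$.
\FOR{$t=1,\dots,T$}
\STATE Recover $d_{t-1}$ and $r_{t-1}$, and play $u_t^i=-K_ix_t+M_t\rr_t$.
\STATE Receive $c_t$ and set $M_{t+1}=\operatorname{Proj}_{\M_i}(M_t-\eta\nabla f_t(M_t))$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Standing Assumptions.}
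These are the assumptions of \cite{blpv}, except that we do not need their bound on the values of $c_t$.

\begin{assumption}[Costs]\label{as:cost}
Each $c_t:\R^n\times\R^{k_i}\to\R$ is convex and differentiable, and one of the following holds for all $t$:
\begin{enumerate}[label=(\alph*),nosep]
\item $\|\nabla_xc_t(x,u)\|,\|\nabla_uc_t(x,u)\|\le GD$ whenever $D>0$ and $\|x\|,\|u\|\le D$;
\item $|c_t(x,u)-c_t(x',u')|\le\bar L(\|x-x'\|+\|u-u'\|)$ everywhere.
\end{enumerate}
We set $\Lambda=N$ in case (a) and $\Lambda=1$ in case (b).
\end{assumption}
\begin{assumption}[Disturbances]\label{as:w}
$\|w_t\|\le W$ for all $t$, where $W>0$.
\end{assumption}
\begin{assumption}[Individual stability]\label{as:ind}
$K_i$ is $(\kappa_i,\gamma_i)$-strongly stable for $(A,B_i)$.
\end{assumption}

\subsection{Information setting~\ref{set:agg}: Aggregate-Input Feedback}

\begin{assumption}[Global stability]\label{as:global}
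The vertical stack of $K_1,\dots,K_N$ is $(\bar\kappa,\bar\gamma)$-strongly stable for $(A,[B_1\cdots B_N])$.
\end{assumption}

Following \cite{blpv}, we suppress problem parameters. The symbols $\lesssim$ and $O(\cdot)$ hide a polynomial in $n$, $X_0$, $W$, $G$ or $\bar L$, $\kappa_i$, $\bar\kappa$, $1/\gamma_i$, $1/\bar\gamma$ and $\max_j\|B_j\|$, together with the constants in the choice of $\eta$. They hide nothing that depends on $N$, $T$ or $H$. Let $\gamma_0=\min\{\gamma_i,\bar\gamma\}$.

\begin{restatable}[\textbf{Regret under aggregate-input feedback}]{theorem}{thmmain}\label{thm:main}
Let Assumptions~\ref{as:cost}--\ref{as:global} hold in Setting~\ref{set:agg}. Suppose each agent $j\ne i$ plays $u_t^j=-K_jx_t+M_{j,t}\rr_t$ with arbitrary $M_{j,t}\in\M_j$. If agent $i$ runs Algorithm~\ref{alg} with $\eta=\Theta(1/(\Lambda\sqrt T))$ and $H\ge\log(N\sqrt T)/\gamma_0$, and $T\ge H+1$, then
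\[
\reg(\Pi_i^{\rm DAC})\lesssim\Lambda\sqrt T\log T .
\]
\end{restatable}

The bound holds on every realized trajectory, so the adversary and the opponents may be adaptive. Theorem~2 of \cite{blpv} is case (a) with $\eta=1/(N\sqrt T)$ and $H=\lceil\log(2\kappa_*N^2\sqrt T)/\gamma_*\rceil$. Their Theorem~3 is case (b) with $\eta=1/\sqrt T$ and $H=\lceil\log(2\kappa_*N\sqrt T)/\gamma_*\rceil$. Their constants satisfy $\kappa_*\ge1$ and $\gamma_*\le\gamma_0$, so both choices are covered. The bound derived there is $O(\Lambda\sqrt T H^3)$.

\smallskip\noindent\textbf{Proof Overview.}
Let $Q$ be the comparator and $\Delta_t=M_{t+1}-M_t$. Applying convexity between $M_t$ and $Q$ leaves a term $-\langle\nabla f_t(M_t),\Delta_t\rangle$, which calls for a gradient bound. Applying it between $M_t$ and $Q-\Delta_t$ leaves no such term:
\[
f_t(M_t)-f_t(Q-\Delta_t)\le\frac{\|M_t-Q\|_F^2-\|M_{t+1}-Q\|_F^2-\|\Delta_t\|_F^2}{2\eta}.
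\]
A single estimate shows that $f_t(M_t)$ is close to the learner's cost and $f_t(Q-\Delta_t)$ is close to the comparator's cost. The total error is linear in the sizes of the steps, so the negative quadratic term absorbs it. See Appendices~\ref{app:prep} and~\ref{app:main}.

\subsection{Information setting~\ref{set:state}: State-only Feedback}

As noted in \cite{blpv}, the agent here faces a single-agent problem with disturbance $d_t$. Rescaling it gives the following consequence of Theorem~\ref{thm:main}, proved in Appendix~\ref{app:state}.

\begin{restatable}[\textbf{Regret under state-only feedback}]{theorem}{thmstate}\label{thm:state}
Let Assumptions~\ref{as:cost}(a), \ref{as:w} and~\ref{as:ind} hold in Setting~\ref{set:state}. Suppose $\|u_t^j\|\le U$ for all $t$ and $j\ne i$, where $U\ge1$, and put $\widetilde W=W+(N-1)U\max_j\|B_j\|$. If agent $i$ runs Algorithm~\ref{alg} with $\eta=\Theta(1/(G\widetilde W^2\sqrt T))$ and $H\ge\log(\sqrt T)/\gamma_i$, and $T\ge H+1$, then
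\[
\reg(\Pi_i^{\rm lin})\lesssim G\widetilde W^2\sqrt T\log T\lesssim U^2N^2\sqrt T\log T .
\]
The initial state enters the hidden constant through $X_0/W$.
\end{restatable}

This covers the choice $H=\max\{1,\lceil\log(\kappa_iT)/\gamma_i\rceil\}$ of \cite[Theorem~1]{blpv}.

\subsection{A matching lower bound for the algorithm}

The next result, proved in Appendix~\ref{app:lb}, shows that the short proof loses nothing in $N$ or $T$.

\begin{restatable}[\textbf{Tightness}]{theorem}{thmlb}\label{thm:lb}
Let $N\ge1$, $H\ge2\log(N\sqrt T)$ and $T\ge2H+2$. For each case of Assumption~\ref{as:cost} there is a scalar instance of Theorem~\ref{thm:main}, with problem parameters bounded by absolute constants, on which Algorithm~\ref{alg} with $M_1=0$ and $\eta=1/(\Lambda\sqrt T)$ has
\[
\reg(\Pi_i^{\rm DAC})\ge\tfrac18\Lambda\sqrt T\log_2T .
\]
\end{restatable}

This concerns Algorithm~\ref{alg} only. For a single agent, other algorithms avoid the logarithm against linear comparators \cite{kdk,xu}.

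\section{Conclusion and Future Work}

Shifting the comparator by the current step reduces the regret analysis of \cite{blpv} to one estimate on the dynamics, and it yields the worst-case order of the regret under aggregate-input feedback. The shift requires the surrogate to be convex and accurate on a bounded enlargement of the feasible set. It would be interesting to adapt it to constrained control, where costs may be defined only on feasible trajectories.

\appendix

\section{Two Preparatory Lemmas}\label{app:prep}

\subsection{Notation}

Assume the hypotheses of Theorem~\ref{thm:main}. Put $q=e^{-\gamma_0}\in(1/e,1)$ and $\bar A=A-\sum_jB_jK_j$. Strong stability and the choice of $H$ give
\[
\|A_i^a\|,\ \|\bar A^a\|\lesssim q^a,\qquad \|K_i\|\lesssim1,\qquad Nq^H\le T^{-1/2},\qquad\sum\nolimits_{a\ge0}(1+a)q^a\lesssim1 .
\]
We measure parameters by $|P|=\sum_p\|P^{[p]}\|_F$, so that $\|P\|_F\le|P|$ and $\|P\rr_t\|\le W|P|$. Every $P\in\M_j$ satisfies $\|P^{[p]}\|_F\le2\sqrt n\,\bar\kappa^2q^p$, and hence $|P|\lesssim1$. Any recursion $z_{s+1}=Fz_s+b_s$ unrolls to
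\begin{equation}\label{eq:unroll}
z_t=F^mz_{t-m}+\sum\nolimits_{a=1}^mF^{a-1}b_{t-a},\qquad0\le m\le t .
\end{equation}

The \emph{run} of a sequence $Q_0,Q_1,\ldots\in\M_i$ is the state--control sequence
\[
\xi_0=x_0,\qquad\xi_{s+1}=A_i\xi_s+B_iQ_s\rr_s+d_s,\qquad\nu_s=-K_i\xi_s+Q_s\rr_s .
\]
The learner's trajectory $(x_s,u_s^i)$ is the run of $(M_s)$. The trajectory of a DAC comparator is the run of a constant sequence.

\subsection{True cost versus surrogate loss}

\begin{lemma}\label{lem:approx}
Let $(\xi,\nu)$ be the run of a sequence $(Q_s)$ in $\M_i$. For every $P\in3\M_i$ and $h\le t\le T$,
\[
|c_t(\xi_t,\nu_t)-f_t(P)|\lesssim\Lambda E,\qquad\text{where}\quad E=T^{-1/2}+\sum_{a=0}^hq^a|Q_{t-a}-P| .
\]
\end{lemma}

\begin{proof}
Write $M_{i,s}=M_s$. The realized state obeys $x_{s+1}=\bar Ax_s+\bigl(w_s+\sum_jB_jM_{j,s}\rr_s\bigr)$. The term in parentheses has norm $O(N)$, so \eqref{eq:unroll}, unrolled to time zero, gives $\|x_s\|\lesssim N$. Therefore $d_s=x_{s+1}-A_ix_s-B_iM_s\rr_s$ has norm $O(N)$. Unrolling the run in the same way gives $\|\xi_s\|,\|\nu_s\|\lesssim N$.

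Now unroll the run for $h$ steps and subtract \eqref{eq:surrogate}. The inputs $d_s$ cancel:
\begin{align*}
\xi_t-y_t(P)&=A_i^h\xi_{t-h}+\sum\nolimits_{a=1}^hA_i^{a-1}B_i(Q_{t-a}-P)\rr_{t-a},\\
\nu_t-v_t(P)&=-K_i(\xi_t-y_t(P))+(Q_t-P)\rr_t .
\end{align*}
Since $\|A_i^h\xi_{t-h}\|\lesssim Nq^h\le T^{-1/2}$, both differences have norm $O(E)$. Also $E\lesssim1$, so $(\xi_t,\nu_t)$ and $(y_t(P),v_t(P))$ lie in a ball of radius $O(N)$ about the origin. On that ball $c_t$ is $O(\Lambda)$-Lipschitz, in either case of Assumption~\ref{as:cost}.
\end{proof}

\subsection{The shifted comparator}

\begin{lemma}\label{lem:shift}
Let $\Delta_t=M_{t+1}-M_t$. For every $Q\in\M_i$ and $1\le t\le T$,
\[
2\eta\,[f_t(M_t)-f_t(Q-\Delta_t)]\le\|M_t-Q\|_F^2-\|M_{t+1}-Q\|_F^2-\|\Delta_t\|_F^2 .
\]
\end{lemma}

\begin{proof}
The maps in \eqref{eq:surrogate} are affine, so $f_t$ is convex on the whole parameter space. With $g=\nabla f_t(M_t)$,
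\[
f_t(M_t)-f_t(Q-\Delta_t)\le\langle g,M_t-Q+\Delta_t\rangle=\langle g,M_{t+1}-Q\rangle .
\]
Since $M_{t+1}$ is a projection onto the convex set $\M_i$, we have $\langle M_t-\eta g-M_{t+1},Q-M_{t+1}\rangle\le0$. Hence
\[
2\eta\langle g,M_{t+1}-Q\rangle\le2\langle\Delta_t,Q-M_{t+1}\rangle=\|M_t-Q\|_F^2-\|M_{t+1}-Q\|_F^2-\|\Delta_t\|_F^2 .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\thmmain*

\begin{proof}
Fix $Q\in\M_i$, let $(\xi,\nu)$ be the run of the constant sequence $Q$, and put $V=\sum_{t=h}^T|\Delta_t|$.

\smallskip\noindent\textbf{(i) The comparator.}
The set $\M_i$ is convex and symmetric, so $Q-\Delta_t\in3\M_i$. Lemma~\ref{lem:approx} with $Q_s=Q$ and $P=Q-\Delta_t$ gives
\[
\sum_{t=h}^T|c_t(\xi_t,\nu_t)-f_t(Q-\Delta_t)|\lesssim\Lambda(\sqrt T+V).
\]

\noindent\textbf{(ii) The learner.}
For $0\le a\le h$ we have $\sum_{t=h}^T|M_{t-a}-M_t|\lesssim a(1+V)$. Indeed, at most $a$ terms have $t-a<h$, and each of them is $O(1)$. Every other term is at most $\sum_{s=t-a}^{t-1}|\Delta_s|$, and each $s\ge h$ occurs in at most $a$ of these sums. Since $\sum_aaq^a\lesssim1$, Lemma~\ref{lem:approx} with $Q_s=M_s$ and $P=M_t$ gives
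\[
\sum_{t=h}^T|c_t(x_t,u_t^i)-f_t(M_t)|\lesssim\Lambda(\sqrt T+V).
\]

\noindent\textbf{(iii) Absorbing the movement.}
Sum Lemma~\ref{lem:shift} over $h\le t\le T$ and use $\|M_h-Q\|_F^2/\eta\lesssim\Lambda\sqrt T$. Write $\delta_{t,p}=\|\Delta_t^{[p]}\|_F$. Together with (i) and (ii), we obtain, for some $C\lesssim1$,
\[
\sum_{t=h}^T\bigl[c_t(x_t,u_t^i)-c_t(\xi_t,\nu_t)\bigr]
\le C\Lambda\sqrt T+\sum_{t=h}^T\sum_{p=0}^{H-1}\Bigl(C\Lambda\delta_{t,p}-\frac{\delta_{t,p}^2}{2\eta}\Bigr).
\]
Maximizing the quadratic shows that each summand is at most $C^2\Lambda^2\eta/2\lesssim\Lambda T^{-1/2}$. It is also at most $C\Lambda\delta_{t,p}\lesssim\Lambda q^p$, because $M_t$ and $M_{t+1}$ are feasible. Use the first bound for $p<\log(\sqrt T)/\gamma_0$ and the second for the remaining $p$. As $T\ge2$, the inner sum is at most $O(\Lambda T^{-1/2}\log T)$. Summing over $t$ proves the theorem, since $Q$ was arbitrary.
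\end{proof}

\begin{remark}[The first $H$ rounds]
Subtracting two runs cancels $d_s$, so by \eqref{eq:unroll} they stay within $O(1)$ of each other. Their costs therefore differ by $O(\Lambda)$ per round, and counting rounds $1,\dots,H$ adds only $O(\Lambda H)$ to the regret.
\end{remark}

\section{Proof of Theorem~\ref{thm:state}}\label{app:state}

\thmstate*

\begin{proof}
\textbf{(i) Rescaling.}
We have $\|d_t\|\le\widetilde W$. Divide states, controls and inputs $d_t$ by $\widetilde W$. Replace $c_t(x,u)$ by $c_t(\widetilde Wx,\widetilde Wu)/(G\widetilde W^2)$ and $\eta$ by $G\widetilde W^2\eta=\Theta(T^{-1/2})$. The iterates $M_t$ do not change, and the regret is divided by $G\widetilde W^2$.

The rescaled problem is a one-agent instance of Theorem~\ref{thm:main} with disturbance $d_t$. It has $W=G=1$, $(\bar\kappa,\bar\gamma)=(\kappa_i,\gamma_i)$, and initial state bounded by the original ratio $X_0/W$. Its regret against $\Pi_i^{\rm DAC}$ is thus $O(\sqrt T\log T)$. It remains to match each linear comparator, in these units, by a DAC policy whose total cost differs by $O(\sqrt T)$.

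\smallskip\noindent\textbf{(ii) Linear comparators.}
We use the standard construction of \cite{abhks}. Let $K$ be $(\kappa_i,\gamma_i)$-strongly stable, let $F=A-B_iK$, and let $(x',u')$ be the trajectory of $K$. It is $O(1)$ by \eqref{eq:unroll}. Put $Q^{[p]}=(K_i-K)F^p$. Then $\|Q^{[p]}\|\le2\kappa_i^2(1-\gamma_i)^p$, so $Q\in\M_i$. Applying \eqref{eq:unroll} with $m=\min\{t,H\}$ gives
\[
u_t'=-K_ix_t'+(K_i-K)x_t'=-K_ix_t'+Q\rr_t+e_t,\qquad e_t=(K_i-K)F^mx'_{t-m}.
\]
With $q=e^{-\gamma_i}$ we have $\|e_t\|\lesssim q^t+q^H\le q^t+T^{-1/2}$.

Let $(\xi,\nu)$ be the run of $Q$, which is also $O(1)$, and put $z_t=x_t'-\xi_t$. Then $z_0=0$, $z_{t+1}=A_iz_t+B_ie_t$ and $u_t'-\nu_t=-K_iz_t+e_t$. By \eqref{eq:unroll},
\[
\sum_{t=0}^T\bigl(\|z_t\|+\|u_t'-\nu_t\|\bigr)\lesssim\sum_{t=0}^T\|e_t\|\lesssim\sqrt T .
\]
The costs are $O(1)$-Lipschitz on a ball containing both trajectories, which completes the proof.
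\end{proof}

\section{Proof of Theorem~\ref{thm:lb}}\label{app:lb}

\thmlb*

We rescale the Huber costs used in \cite[Theorem~4]{blpv} and replace their random signs by alternating ones.

\begin{proof}
\textbf{(i) The instance.}
Take $A=0$, $x_0=0$, $w_t=1$, $B_i=0$, $B_j=1$ for $j\ne i$, and all baselines zero. The stability assumptions hold with $(\kappa_i,\gamma_i)=(\bar\kappa,\bar\gamma)=(1,\frac12)$, so block $p$ ranges over $[-2^{1-p},2^{1-p}]$. Every opponent uses the parameter $(1,0,\dots,0)$, so $d_t=N$ for $t\ge1$. For $t\ge h$, all true and surrogate states equal $N$, and $v_t(P)=\sum_pP^{[p]}$.

Let $\phi(z)=z^2$ for $|z|\le\frac12$ and $\phi(z)=|z|-\frac14$ otherwise. Set $c_t=0$ for $t<h$, and
\[
c_t(x,u)=\Lambda N\,\phi\bigl((x+\sigma_tu)/N\bigr),\qquad\sigma_t=(-1)^t,\qquad t\ge h .
\]
The function $\phi$ is convex and differentiable with $|\phi'(z)|\le\min\{2|z|,1\}$. Hence Assumption~\ref{as:cost}(a) holds with $G=4$ when $\Lambda=N$, and Assumption~\ref{as:cost}(b) holds with $\bar L=1$ when $\Lambda=1$. Moreover,
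\begin{equation}\label{eq:affine}
c_t(N,u)-c_t(N,0)=\Lambda\sigma_tu\qquad\text{whenever }t\ge h\text{ and }\sigma_tu\ge-N/2 .
\end{equation}

\noindent\textbf{(ii) The iterates.}
Put $\tau=\eta\Lambda=T^{-1/2}$ and $m_{t,p}=\sigma_tM_t^{[p]}$. Then $m_{h,p}=0$. If $m_{t,p}\in[0,\tau]$ for all $p$, then \eqref{eq:affine} shows that every coordinate of $\nabla f_t(M_t)$ equals $\Lambda\sigma_t$. The update then reads
\[
m_{t+1,p}=\min\{2^{1-p},\ \tau-m_{t,p}\}\in[0,\tau].
\]
By induction this recursion holds for all $h\le t\le T$. Each integer $0\le p<\log_2\sqrt T$ satisfies $p<H$ and $2^{1-p}\ge\tau$, so $m_{t,p}+m_{t+1,p}=\tau$ for these $p$. Comparing with $Q=0$ and pairing consecutive rounds,
\[
\reg(\Pi_i^{\rm DAC})\ge\Lambda\sum_{t=h}^T\sum_{p=0}^{H-1}m_{t,p}
\ge\Lambda\Bigl\lfloor\frac{T-H}2\Bigr\rfloor\tau\log_2\sqrt T
\ge\frac18\Lambda\sqrt T\log_2T .\qedhere
\]
\end{proof}

\end{document}
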